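# Fast bounded Lipschitz convergence forces flatness of 2-Ahlfors regular measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a 2-Ahlfors regular probability measure in $\mathbb R^n$ and $\mu_N$ its empirical measure. We bound $\sqrt N\,\mathbb E\,\beta(\mu_N,\mu)$ from below by a multiscale sum of flatness coefficients, up to a factor $(\ln\ln N)^6$. Neither rectifiability nor self-similarity is assumed. It follows that a rate $(\ln N)^a/\sqrt N$ with $a<3/4$ forces the support to be close to a finite union of parallel planes, around almost every point, at all but $K^{4a/3+o(1)}$ of the first $K$ dyadic scales. The exponent $4a/3$ is optimal for $1/2\le a\le 3/4$. These conclusions transfer to the kernel varifold estimator with fixed bandwidths.

## Context

Theorem 2 of the source poster bounds the fluctuation of a varifold estimator on a rectifiable, Ahlfors regular set; see [8] for a full-length study. In dimension two the bound has order $\ln N/\sqrt N$, as in Dudley's estimate [10]. The right power of the logarithm depends on the set.

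- On a square the rate is $\sqrt{\ln N/N}$ [2], and this upper bound holds for every law on the square [7]. Exact asymptotics for planar and smooth matching problems are studied in [4, 5].
- On critical trees and Cantor sets the full logarithm is needed [1], [13, Section 2.4].
- For general regular sets, [16] identifies the power of $N$, but not that of the logarithm.

These works start from a geometry and deduce a rate. We go the other way, for arbitrary 2-Ahlfors regular measures. To our knowledge, no earlier published result deduces flatness from the rate. The exponent $3/4$ also occurs in [14], for the different problem of minimizing the longest edge of a planar matching.

## Question

Given:

- a 2-Ahlfors regular probability measure $\mu$ with support $S$,
- an exponent $a<1$ such that, for this $\mu$, the factor $\ln N$ can be replaced by $(\ln N)^a$.

**Problem:** how flat must $S$ be?

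Theorem 1 and Corollary 1 give a necessary amount of flatness. Theorem 2 shows that their exponents are optimal, and Theorem 3 returns to the varifold estimator. We do not remove the iterated logarithm from Theorem 1, and we do not claim a converse inequality.

## Statistical framework

Let $n\ge2$. Throughout, $\mu$ is a probability measure in $\mathbb R^n$ whose support $S$ satisfies

$$\operatorname{diam}S\le C_0,\qquad C_0^{-1}r^2\le\mu(B(x,r))\le C_0r^2\quad(x\in S,\ 0<r\le1).\tag{1}$$

Constants $c,C>0$ depend only on $n$ and $C_0$. By (1), every ball of radius $R$ has mass at most $CR^2$. For $r\le R$, it contains at most $C(R/r)^2$ points of any $r$-separated subset of $S$.

**Definition 1** (Normalized error). Let $\mu_N$ be the empirical measure of $N$ independent points $X_i$ of law $\mu$. We set

$$e_N=\sqrt N\,\mathbb E\,\beta(\mu_N,\mu),\qquad \beta(\mu_N,\mu)=\sup\Big\{\int f\,d(\mu_N-\mu):\|f\|_\infty\le1,\ \operatorname{Lip}f\le1\Big\}.$$

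For $x_0\in S$, the function $\min(|\cdot-x_0|,1)$ has variance at least $c$. Comparing the second and fourth moments of its centred empirical mean gives $e_N\ge c$. We use this to absorb additive constants.

## Flatness coefficients

**Definition 2** (Structure tensor). Let $\zeta(z)=e^{-|z|^2}$. For $r>0$, put

$$\rho_r(y)=r^{-2}\int\zeta\Big(\frac{y-x}r\Big)d\mu(x),\qquad w_r=r\nabla\rho_r,\qquad G_r(x)=\int_{\mathbb R^n}(w_r\otimes w_r)(x+rz)\,e^{-|z|}dz.$$

We write $\gamma_1(x,r)\le\gamma_2(x,r)$ for the square roots of the two smallest eigenvalues of $G_r(x)$.

Thus $\gamma_j$ is small when the smoothed density $\rho_r$ is nearly constant in $j$ independent directions near $x$.

For a unit vector $u$, the entire function $z\mapsto\rho_r(y+zru)$ is bounded by $C$ on the unit disc. Cauchy's estimate and the form of the weight give

$$|\partial_u^m\rho_r|\le C\,m!\,r^{-m},\qquad G_r\le C_1^2I,\qquad G_r(y)\le e^{|x-y|/r}G_r(x),\tag{2}$$

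with $C_1=C_1(n,C_0)\ge1$.

**Definition 3** (Flat scale). The set $S$ is $\varepsilon$-flat in $B(x,r)$ if there is a finite union $\mathcal P$ of parallel 2-planes such that $S\cap B(x,r)$ lies within $\varepsilon r$ of $\mathcal P$, and $\mathcal P\cap B(x,r)$ lies within $\varepsilon r$ of $S$. We denote by $m_K^\varepsilon(x)$ the number of $k\in\{1,\dots,K\}$ such that $S$ is not $\varepsilon$-flat in $B(x,2^{-k})$.

**Lemma 1.** Consider measures satisfying (1), with supports $S_i$, points $x_i\in S_i$ and radii $r_i\le1$. Suppose $\gamma_j(x_i,r_i)\to0$, where $j=1$ or $2$. Then a subsequence of $(S_i-x_i)/r_i$ converges locally in Hausdorff distance to a set invariant under translation by a $j$-dimensional subspace. If $j=2$, this set is a finite union of parallel planes.

In particular, for $x\in S$ and $r\le 1$, we have $\gamma_2(x,r)\ge c(\varepsilon)>0$ whenever $S$ is not $\varepsilon$-flat in $B(x,r)$.

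*Proof.* Along a subsequence, the rescaled measures, multiplied by $r_i^{-2}$, converge to a measure $\sigma$ of quadratic growth. By (1), their supports converge too. By dominated convergence, $\zeta*\partial_u\sigma=0$ for all $u$ in some $j$-dimensional subspace. Since $\hat\zeta$ has no zeros, $\partial_u\sigma=0$.

If $j=2$, then $\sigma=\mathcal L^2\otimes\sigma'$. By (1), $\sigma'$ is finite and gives mass at least $c$ to every ball centred on its support. That support is therefore finite. ∎

## A lower bound for the rate

**Theorem 1.** Assume (1). For $N\ge3$ and $K=\lfloor\frac1{10}\log_2N\rfloor$,

$$\int\bigg[\Big(\sum_{k=1}^K\gamma_2(x,2^{-k})^{2/3}\Big)^{3/4}+\sum_{k=1}^K\sqrt{\gamma_1\gamma_2}\,(x,2^{-k})\bigg]d\mu(x)\ \le\ C(\ln\ln N)^6\,e_N.$$

**Corollary 1.** Assume (1) and $e_N=O((\ln N)^a)$. For every $\varepsilon>0$,
$$\int (m_K^\varepsilon)^{3/4}d\mu=O\big(K^a(\ln K)^6\big),$$
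and for $\mu$-almost every $x$,

$$\sum_{k\le K}\gamma_2(x,2^{-k})^{2/3}\le K^{4a/3+o(1)},\qquad m_K^\varepsilon(x)\le K^{4a/3+o(1)}.$$

*Proof.* Apply Theorem 1 with $N=2^{10K}$, together with Lemma 1. For the pointwise bounds, use Markov's inequality and the Borel–Cantelli lemma along $K=2^i$, then monotonicity in $K$. ∎

For $a=1/2$ and any $\delta>0$, this gives $\gamma_2(x,2^{-k})\le k^{-1/2+\delta}$ on a set of integers $k$ of density one. Up to $\delta$, this is the decay implied by square summability, the type of condition that characterizes uniform rectifiability [9].

To prove Theorem 1, we show that $e_N$ controls the singular values of every Lipschitz map $F:S\to\mathbb R^D$. We then build $F$ by adding coordinates scale by scale, while tracking the induced metric in the spirit of Nash [15]. Before each addition we compose with a mean shift map [11]. On average this decreases the induced metric by a multiple of $G_r$, which makes room for the new coordinates. The principle that Lipschitz functions can oscillate repeatedly in directions where a measure lacks invariance is familiar from non-differentiability constructions [3].

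In the next four sections we may assume that $N$ is large in terms of $n$ and $C_0$. We put $\ell=\lceil\log_2K\rceil$.

## Vector-valued test functions

For a bounded Borel map $F:S\to\mathbb R^D$, let $\sigma_1(F)\ge\sigma_2(F)\ge\dots$ be the singular values of $h\mapsto\int hF\,d\mu$ on $L^2(\mu)$, padded with zeros. They do not increase when we delete coordinates of $F$ or multiply $F$ by an indicator function. We also use the Hilbert–Schmidt identity and Mirsky's inequality [6]:

$$\sum_i\sigma_i(F)^2=\|F\|_{L^2(\mu)}^2,\qquad\sum_i|\sigma_i(F)-\sigma_i(F')|^2\le\|F-F'\|^2_{L^2(\mu)}.\tag{3}$$

**Proposition 1.** If $|F|\le1$ and $\operatorname{Lip}F\le1$, then $\sum_{i\le\sqrt N}\sigma_i(F)\le C\sqrt\ell\,e_N$, whatever the value of $D$.

*Proof.* **Discretization.** Let $Z$ be a maximal $N^{-1/4}$-separated subset of $S$, let $\pi:S\to Z$ be a nearest point map, and put $\nu=\pi_\#\mu$. Each atom of $\nu$ has mass at least $cN^{-1/2}$. Set $\xi=\sqrt N(\pi_\#\mu_N-\nu)$.

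For a 1-Lipschitz function $\varphi$, let $\bar\varphi(z)$ be its $\mu$-mean on $\pi^{-1}(z)$. Then $\xi(\bar\varphi)$ is the conditional expectation of $\sqrt N\int\varphi\,d(\mu_N-\mu)$ given the points $\pi(X_i)$. Moreover $|\bar\varphi-\varphi|\le N^{-1/4}$ on $Z$, and $\mathbb E\sum_z|\xi(\{z\})|\le\sqrt{\#Z}\le CN^{1/4}$. Jensen's inequality gives

$$\mathbb E\sup_{\operatorname{Lip}\varphi\le1}\xi(\varphi)\le Ce_N.\tag{4}$$

By (3), it suffices to bound $\sum_i\sigma_i(F\circ\pi)$.

**A random function.** Choose orthonormal singular vectors $h_i\in L^2(\nu)$ and $u_i\in\mathbb R^D$, with $\int h_iF\,d\nu=\sigma_i(F\circ\pi)u_i$. Define $f=\sum_i\xi(h_i)\langle F,u_i\rangle$ on $Z$. By Bessel's inequality,

$$\mathbb E\,\xi(f)=\sum_i\operatorname{Cov}_\nu(h_i,\langle F,u_i\rangle)\ge\sum_i\sigma_i(F\circ\pi)-1.\tag{5}$$

Each increment $f(x)-f(y)$ equals $\xi(h)$ for a deterministic $h$ with $\|h\|_2\le|x-y|$ and $\|h\|_\infty\le CN^{1/4}|x-y|$. Take $q=4\ell$. Bernstein's moment inequality, $\|\xi(h)\|_q\le C(\sqrt q\|h\|_2+q\|h\|_\infty/\sqrt N)$, gives

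$$\|f(x)-f(y)\|_q\le C\sqrt q\,|x-y|.$$

Chaining along $2^{-m}R$-nets of $Z\cap B(x,R)$, which have at most $C4^m$ points, yields

$$\Big\|\max_{y\in Z\cap B(x,R)}|f(x)-f(y)|\Big\|_q\le C\sqrt q\,R\sum_{m\ge0}4^{m/q}2^{-m}\le C\sqrt q\,R.$$

Let $f^\sharp(x)=\max_{y\ne x}|f(x)-f(y)|/|x-y|$. Only $O(K)$ dyadic radii $R$ matter, and $K^{1/q}\le2$. Hence $\|f^\sharp(x)\|_q\le t/2$ for all $x\in Z$, with $t=C\sqrt\ell$. The function $g=2f^\sharp\mathbf 1_{\{f^\sharp>t\}}$ therefore satisfies

$$\mathbb E\|g\|_{L^2(\nu)}^2\le4t^22^{-q}\le4t^2K^{-4}.$$

**Truncation.** We use Lipschitz truncation as in [12]. Let $\tilde f$ be a $t$-Lipschitz extension of the restriction of $f$ to $\{f^\sharp\le t\}$. Then $\psi=f-\tilde f$ satisfies $|\psi(x)-\psi(y)|\le|x-y|(g(x)+g(y))$.

Let $\mathsf E_k$ be the $\nu$-conditional expectation on dyadic cubes of side $2^{-k}$, and let $\mathsf E_{-1}$ be the mean. Integrating over pairs of points in each cube gives $\|\psi-\mathsf E_k\psi\|_2\le C2^{-k}\|g\|_2$. The range of $\mathsf E_k$ has dimension at most $C4^k$. So the norm $Y_k$ of the linear form $\xi$ on that range satisfies $\mathbb EY_k^2\le C4^k$.

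The form $\xi$ vanishes on constants, and $\mathsf E_k$ is the identity after $O(K)$ steps. Summing over these steps,

$$\mathbb E|\xi(\psi)|\le C\sum_k2^{-k}\,\mathbb E\big[\|g\|_2Y_{k+1}\big]\le Ct/K.$$

With (4), this gives $\mathbb E\,\xi(f)\le Ct\,e_N$, and (5) concludes the proof. ∎

## Mean shift

Put $V_r(x)=\int\zeta(z)\rho_r(x+rz)\,dz$ and $H_r=r^2\nabla^2V_r$.

**Lemma 2.** We have $H_r^2\le CG_r$. For every bounded Lipschitz field $Q$ of positive semidefinite matrices on $\mathbb R^n$,

$$\int\operatorname{tr}(QH_r)\,d\mu\le-c\int\operatorname{tr}(QG_r)\,d\mu+Cr\operatorname{Lip}Q.$$

*Proof.* Integration by parts gives $H_r(x)u=-\int\nabla\zeta(z)\langle w_r(x+rz),u\rangle\,dz$. The first claim follows by Cauchy–Schwarz.

For the second, write both integrals in the variables $x$ and $y=x+rz$, and replace $Q(x)$ by $Q(y)$. Since $|w_r|\le C$, the error is at most $Cr\operatorname{Lip}Q$. Now integrate in $x$, using

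$$\int\nabla\zeta\Big(\frac{y-x}r\Big)d\mu(x)=r^2w_r(y),\qquad\int e^{-|y-x|/r}d\mu(x)\le Cr^2.$$

Let $\mathcal I=r^{2-n}\int\langle Qw_r,w_r\rangle\,dy$. Up to the stated error, the integral involving $H_r$ equals $-\mathcal I$, and the integral involving $G_r$ is at most $C\mathcal I$. ∎

Let $k_1<\dots<k_J$ be the elements of $\{1,\dots,K\}$ in one residue class modulo $4\ell$. Put $r_j=2^{-k_j}$, so that $r_{j+1}=\lambda r_j$ with $\lambda=2^{-4\ell}\le K^{-4}$. For a small constant $c_1$, set

$$p=2\ell,\qquad\alpha=c_1/p,\qquad\kappa=c_1^2/p,\qquad T_j=\mathrm{id}+\alpha r_j^2\nabla V_{r_j},\qquad B_j=DT_j=I+\alpha H_{r_j}.$$

By (2), $|T_j-\mathrm{id}|\le Cr_j$, $\|B_j\|\le C$ and $\operatorname{Lip}B_j\le C/r_j$.

**Proposition 2.** If $c_1$ is small enough, there is a Borel set $S_*\subset S$ with $\mu(S\setminus S_*)\le1/K$ and the following property. At each $x\in S_*$ there are symmetric matrices $\frac14I\le A_j\le I$, $0\le j\le J$, such that

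$$B_jA_{j-1}B_j+\kappa G_{r_j}\le A_j\qquad(1\le j\le J).\tag{6}$$

*Proof.* Define matrix fields on $\mathbb R^n$ as follows. Start from $A_0=I/4$. Given $A=A_{j-1}$, put $A'=B_jAB_j+\kappa G_{r_j}$, and obtain $A_j$ by clipping the eigenvalues of $A'$ to $[1/4,1]$. Clipping is a projection onto a convex set for the Frobenius norm, so it is 1-Lipschitz. By induction, $\operatorname{Lip}A_j\le C/r_j$.

Write $H=H_{r_j}$, $G=G_{r_j}$ and $A'=A^{1/2}(I+R)A^{1/2}$. We have

$$A'-A=\alpha(HA+AH)+\alpha^2HAH+\kappa G.$$

For a unit eigenvector $u$ of $A$, the bound $H^2\le CG$ therefore gives

$$|Ru|^2\le C\alpha^2\langle Gu,u\rangle,\qquad\langle Ru,u\rangle\le2\alpha\langle Hu,u\rangle+C(\alpha^2+\kappa)\langle Gu,u\rangle.$$

For small $c_1$ we have $p\|R\|\le1$, and hence $(I+R)^p\le I+pR+p^2R^2$.

The Lieb–Thirring inequality [6] states that $\operatorname{tr}(A^{1/2}BA^{1/2})^p\le\operatorname{tr}(A^pB^p)$ for $A,B\ge0$. Apply it with $B=I+R$, and compute the trace in an eigenbasis of $A$. Allowing for the clipping, we obtain

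$$\operatorname{tr}A_j^p\le\operatorname{tr}A^p+2c_1\operatorname{tr}(A^pH)+Cc_1^2\operatorname{tr}(A^pG)+n4^{-p}.$$

Integrate and apply Lemma 2 with $Q=A^p$, for which $r_j\operatorname{Lip}Q\le Cp\lambda$. If $c_1$ is small, the negative term absorbs the term in $c_1^2$. Thus

$$\int\operatorname{tr}A_j^p\,d\mu\le\int\operatorname{tr}A_{j-1}^p\,d\mu+C\ell K^{-4}.$$

It follows that $\mu\{\|A_j\|=1\}\le C\ell K^{-3}$ for each $j$. Let $S_*$ be the set where $\|A_j\|<1$ for all $j$. There the clipping only raises eigenvalues, so (6) holds. ∎

## Thin tubes

Fix parameters

$$K^{-2}\le b\le\varepsilon_1\le C_1,\qquad K^{-2}\le\varepsilon_2\le C_1.\tag{7}$$

Let $r=2^{-k}$ with $k\le K$, and let $E_k\subset S$ be a Borel set on which

$$\gamma_1(\cdot,r)^2+b^2\ge\varepsilon_1^2,\qquad\gamma_2(\cdot,r)\ge\varepsilon_2.\tag{8}$$

Let $d$ be the Riemannian distance on $\mathbb R^n$ for the metric $r^{-2}(G_r+b^2I)$, with open balls $\mathcal D(x,\cdot)$. It satisfies $b|x-y|\le r\,d(x,y)\le C|x-y|$. Put

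$$s=\max\Big(\frac{\varepsilon_2}{1000\,\ell},\frac{\varepsilon_1}4\Big).$$

**Lemma 3.** For $x\in E_k$, we have $\gamma_2(\cdot,r)\ge\varepsilon_2/2$ on $\mathcal D(x,2s)$, and

$$\mu(E_k\cap\mathcal D(x,2s))\le Cr^2s/\varepsilon_1.$$

*Proof.* Rescale to $r=1$, replacing $\mu$ by $r^{-2}\mu(r\,\cdot)$, and write $\rho,G$. If $s=\varepsilon_1/4$, then (2) and (8) give $\mathcal D(x,2s)\subset B(x,1)$, and both claims follow. We therefore assume $s=\varepsilon_2/(1000\ell)$. In this case $b\le4s\le\varepsilon_2$.

**The differential is nearly constant.** Define the smooth map $P(y)=\rho(y+\cdot)$, with values in $L^2(e^{-|z|}dz)$. Since $\|DP(y)v\|^2=\langle G(y)v,v\rangle$, we have $\|P(y)-P(x)\|\le d(x,y)$.

Fix a unit vector $u$ and put $a_m=\|\partial_u^m(P(y)-P(x))\|$, where the derivatives act on $z$. By (2) and integration by parts,

$$a_m\le Cm!,\qquad a_m^2\le a_{m-1}(a_{m+1}+a_m).$$

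Let $q=3\ell$ and suppose $a_1>3qa_0$. The ratios $a_{m+1}/a_m$ drop by at most one per step, so they are at least $2q$ for $m\le q$. Then $a_1\le C(q+1)!\,(2q)^{-q}\le C2^{-q}$.

In all cases, therefore, $a_1\le9\ell a_0+CK^{-3}$. With $L=DP(x)$, we deduce

$$\|DP(y)-L\|\le\varepsilon_2/4\qquad\text{on }U=\mathcal D(x,10s).\tag{9}$$

Since $\gamma_2$ is a singular value of $DP$, this proves the first claim.

**Retraction onto a curve.** Let $e$ be a unit eigenvector of $G(x)$ for its smallest eigenvalue. Then $\|Lv\|\ge\varepsilon_2|v|$ on $e^\perp$, and $Le$ is orthogonal to $L(e^\perp)$. Let $\Pi$ be the orthogonal projection onto $L(e^\perp)$, and set

$$\Xi^\perp(y)=(L|_{e^\perp})^{-1}\Pi(P(y)-P(x)),\qquad\Xi(y)=\langle y-x,e\rangle e+\Xi^\perp(y).$$

By (9), $\|D\Xi-I\|\le1/4$ on $U$. So $\mathcal C=\{y\in U:\Xi^\perp(y)=0\}$ is a one-dimensional submanifold whose tangent vectors satisfy $|v^\perp|\le|v|/4$. Each of its components is a 1-Lipschitz graph over an interval of $\mathbb Re$.

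For $y_0\in\mathcal D(x,2s)$, solve $\dot y=-D\Xi(y)^{-1}\Xi^\perp(y_0)$ with $y(0)=y_0$. While $y\in U$, we have $\dot y\in e^\perp$ and $\|\Pi DP(y)\dot y\|\le2s$. By (9),

$$\varepsilon_2|\dot y|\le\|L\dot y\|\le3s,\qquad\|DP(y)\dot y\|+b|\dot y|\le7s.$$

The solution thus stays in the compact $d$-ball of radius $9s$ until time one. The map $y_0\mapsto y(1)$ is continuous, takes values in $\mathcal C$, and moves points by Euclidean distance at most one. Since $\mathcal D(x,2s)$ is connected, it lies within distance one of a single component of $\mathcal C$.

**Counting.** Each slab $\{m\le\langle y-x,e\rangle<m+1\}$, $m\in\mathbb Z$, therefore meets $\mathcal D(x,2s)$ in a set of diameter at most $C$. If this set contains a point of $E_k$, then $G+b^2I\ge c\varepsilon_1^2I$ on it, by (2) and (8). Crossing such a slab inside $\mathcal D(x,2s)$ costs $d$-length at least $c\varepsilon_1$.

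Every point of $\mathcal D(x,2s)$ is joined to $x$, inside this ball, by a path of $d$-length less than $2s$. So there are at most $C(1+s/\varepsilon_1)\le Cs/\varepsilon_1$ such slabs, each contributing mass at most $C$. ∎

**Proposition 3.** Under (7) and (8), there is a $C$-Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^D$, with $D\le K^5r^{-2}$ and $|\Psi|\le Cr$, such that:

(i) For $x\in\mathbb R^n$, $y,y'\in B(x,r)$ and $v=y-y'$,
$$|\Psi(y)-\Psi(y')|^2\le\kappa\langle G_r(x)v,v\rangle+b^2|v|^2\,\mathbf 1_{\{\gamma_2(x,r)\ge\varepsilon_2/4\}}.$$

(ii) For every Borel set $E'\subset E_k$,
$$\sum_i\sigma_i(\Psi\mathbf 1_{E'})\ge c\,\ell^{-2}\sqrt{\varepsilon_1\varepsilon_2}\,\mu(E').$$

*Proof.* Let $(z_i)$ be a maximal $s/2$-separated subset of $(E_k,d)$. These points are $csr$-separated for the Euclidean distance. Hence there are at most $C(sr)^{-2}\le K^5r^{-2}$ of them, and any $d$-ball of radius $s$ contains at most $Cb^{-2}\le CK^4$ of them. Define

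$$\chi_i=\big(1-d(\cdot,z_i)/s\big)_+^\ell,\qquad\chi=(\chi_i)_i,\qquad\Psi=\frac{h\,\chi}{\sqrt{4^{-\ell}+|\chi|^2}},\qquad h=\frac{c_2\sqrt\kappa\,sr}{\ell}.$$

Along a path of unit $d$-speed, Hölder's inequality gives

$$|\chi'|^2\le(\ell/s)^2\sum_i\chi_i^{2-2/\ell}\le(\ell/s)^2(CK^4)^{1/\ell}|\chi|^{2-2/\ell}.$$

Here $(CK^4)^{1/\ell}\le C$, and $|\chi|^{1-1/\ell}\le2\sqrt{4^{-\ell}+|\chi|^2}$. So $|\Psi'|\le Ch\ell/s$, and for small $c_2$,

$$|\Psi(y)-\Psi(y')|\le\tfrac12\sqrt\kappa\,r\,d(y,y').$$

If $\Psi$ is not identically zero on $B(x,r)$, then Lemma 3 and (2) give $\gamma_2(x,r)\ge\varepsilon_2/4$. Bounding $d(y,y')$ along the segment by (2) proves (i).

On $E_k$ we have $|\chi|\ge2^{-\ell}$, so $\sum_i\sigma_i(\Psi\mathbf 1_{E'})^2\ge h^2\mu(E')/2$. The kernel $\langle\Psi(x),\Psi(y)\rangle$ is bounded by $h^2$ and vanishes when $d(x,y)\ge2s$. By Schur's test and Lemma 3, $\sigma_1(\Psi\mathbf 1_{E'})^2\le Ch^2r^2s/\varepsilon_1$. The inequality $\sum\sigma_i\ge\sum\sigma_i^2/\sigma_1$ now gives the lower bound $c\sqrt\kappa\,\ell^{-1}\sqrt{s\varepsilon_1}\,\mu(E')$, which implies (ii). ∎

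## Assembling the scales

**Proposition 4.** Assume (7). Let $E_1,\dots,E_K\subset E\subset S$ be Borel sets such that (8) holds on $E_k$ with $r=2^{-k}$. Suppose also that

$$b^2\,\#\{k\le K:\gamma_2(x,2^{-k})\ge\varepsilon_2/4\}\le1\qquad(x\in E).\tag{10}$$

Then $\sqrt{\varepsilon_1\varepsilon_2}\sum_k\mu(E_k)\le C\ell^{7/2}e_N$.

*Proof.* Choose the residue class $(k_j)$ modulo $4\ell$ that maximizes $\sum_j\mu(E_{k_j})$. Take $S_*$ from Proposition 2, and $\Psi_j$ from Proposition 3 at scale $r_j$. Put $E_j'=E_{k_j}\cap S_*$, so that

$$\sum_j\mu(E_j')\ge\frac1{4\ell}\sum_k\mu(E_k)-1.\tag{11}$$

Set $r_0=\infty$, $F_0=0$ and $F_j=(F_{j-1}\circ T_j,\Psi_j)$.

**The map $F_J$ is $C$-Lipschitz on $E\cap S_*$.** Fix $x$ in this set, and evaluate all matrices at $x$. Let $\omega_j$ be the indicator of $\gamma_2(x,r_j)\ge\varepsilon_2/4$. We claim that, for $y,y'\in B(x,r_j/K)$ and $v=y-y'$,

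$$|F_j(y)-F_j(y')|^2\le\Lambda_j\langle A_jv,v\rangle,\qquad\Lambda_j=\prod_{i=1}^j(1+C/K+4b^2\omega_i).\tag{12}$$

Indeed, $T_jy$ and $T_jy'$ lie in $B(x,r_{j-1}/K)$, and their difference is $B_jv+O(|v|/K)$. By induction and Proposition 3(i), the left side of (12) is at most

$$\Lambda_{j-1}\big(\langle B_jA_{j-1}B_jv,v\rangle+C|v|^2/K\big)+\kappa\langle G_{r_j}v,v\rangle+b^2\omega_j|v|^2.$$

Now (6) and $A_j\ge I/4$ give (12). By (10), $\Lambda_j\le C$. In particular, $|F_j(x)-(F_{j-1}(x),0)|\le Cr_j$.

Let $x'$ be another point of $E\cap S_*$, and let $j\le J$ be the largest index with $|x-x'|<r_j/(2K)$. If $j=J$, then (12) applies directly. Otherwise $T_{j+1}x$ and $T_{j+1}x'$ lie in $B(x,r_j/K)$, so $|F_{j+1}(x)-F_{j+1}(x')|\le C|x-x'|$. The later steps change each of these two values by at most $C\lambda r_{j+1}\le C|x-x'|$. This proves the Lipschitz bound.

By Kirszbraun's theorem, the restriction of $F_J$ to $E\cap S_*$ extends to a $C$-Lipschitz map $F$ on $S$, with $|F|\le C$.

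**Each scale contributes its own range of singular values.** Put $n_0=0$ and $n_j=K^5r_j^{-2}$, and note that $n_J\le\sqrt N$. On $E_j'$, the $j$-th block of coordinates of $F$ is $\Psi_j\circ T_{j+1}\circ\dots\circ T_J$. It differs from $\Psi_j$ by at most $C\lambda r_j$. By (3) and Cauchy–Schwarz,

$$\sum_{n_{j-1}<i\le n_j}\sigma_i(F)\ge\sum_{i\le n_j}\sigma_i(\Psi_j\mathbf 1_{E_j'})-C\sqrt{n_{j-1}}\,r_j-C\sqrt{n_j}\,\lambda r_j.$$

Both error terms are at most $CK^{5/2}\lambda\le C/K$. Since $\Psi_j$ has at most $n_j$ coordinates, the sum on the right contains all the nonzero singular values. Summing over $j$, and using Propositions 1 and 3(ii), we get

$$c\,\ell^{-2}\sqrt{\varepsilon_1\varepsilon_2}\sum_j\mu(E_j')\le C\sqrt\ell\,e_N+C.$$

Together with (11), this is the claim. ∎

*Proof of Theorem 1.* Let $\mathcal E$ be the set of numbers $2^mK^{-2}\le C_1$ with $m\ge0$. It has $O(\ell)$ elements. We abbreviate $\gamma_i=\gamma_i(x,2^{-k})$.

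We begin with the second term. For $\varepsilon_1,\varepsilon_2\in\mathcal E$, apply Proposition 4 with $E=S$, $b=K^{-2}$ and $E_k=\{x\in S:\varepsilon_i\le\gamma_i<2\varepsilon_i,\ i=1,2\}$. The pairs $(x,k)$ with $\gamma_1<K^{-2}$ contribute at most $C$ in total. Summing over $\mathcal E^2$ bounds the second term by $C\ell^{11/2}e_N$.

For the first term, let $\Gamma(x)=\sum_k\gamma_2^{2/3}\le CK$. For $t=2^m\in[1,CK]$ and $\varepsilon_2\in\mathcal E$, take

$$E=\{x\in S:t\le\Gamma<2t\},\quad E_k=\{x\in E:\varepsilon_2\le\gamma_2<2\varepsilon_2\},\quad b=\varepsilon_1=(\varepsilon_2/4)^{1/3}(2t)^{-1/2}.$$

Conditions (7), (8) and (10) hold, and $\sqrt{\varepsilon_1\varepsilon_2}=c\,\varepsilon_2^{2/3}t^{-1/4}$. The terms with $\gamma_2<K^{-2}$ contribute at most $K^{-1/3}\le\Gamma/2$ to $\Gamma$ on $E$. Summing Proposition 4 over $\varepsilon_2$ therefore gives

$$\int_E\Gamma^{3/4}d\mu\le t^{-1/4}\int_E\Gamma\,d\mu\le C\ell^{9/2}e_N.$$

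There are $O(\ell)$ values of $t$, and the set $\{\Gamma<1\}$ contributes at most one. ∎

## Sharpness examples

**Theorem 2.** The following measures exist, and all satisfy (1) with an absolute constant.

(i) For each $a\in[1/2,3/4]$, a measure in $\mathbb R^3$ with $e_N\le C(\ln N)^a$ for $N\ge2$, and $m_K^{1/100}(x)\ge cK^{4a/3}$ for all $x\in S$ and $K\ge4$.

(ii) For each large $N$, a measure in $\mathbb R^2$ with $e_N\le C\sqrt{\ln N}$ and, for $K$ as in Theorem 1 and every $p>0$,
$$\int\Big(\sum_{k\le K}\gamma_2(x,2^{-k})^p\Big)^{3/4}d\mu\ge c_pK^{3/4-3p/8}.$$

(iii) A rectifiable measure in $\mathbb R^4$, with constant density, for which $e_N\ge(\ln N)^{1-o(1)}$.

By (i), the exponent $4a/3$ in Corollary 1 is optimal, and the outer exponent $3/4$ in Theorem 1 cannot be raised. The case $a=1/2$ also shows that the rate of the square can hold on a set with no tangent plane. By (ii), the inner exponent $2/3$ cannot be lowered.

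*Proof.* For $\mathcal B\subset\mathbb N^*$ and $u\in[0,1)$ with base 4 digits $u_k$, put $y(u)=\sum_k4^{-k}\iota_k(u_k)\in\mathbb R^2$. Here $\iota_k$ is a bijection from $\{0,1,2,3\}$ onto $\{0,3\}^2$ if $k\in\mathcal B$, and $\iota_k(m)=(m,0)$ otherwise.

Distinct 4-adic intervals of length $4^{-k}$ are mapped into distinct grid squares of side $4^{-k}$. So $y_\#\mathcal L^1$ is 1-Ahlfors regular, uniformly in $\mathcal B$. Its support $Y_{\mathcal B}$ satisfies

$$Y_{\mathcal B}\subset4^{-k}\big(4\mathbb Z+[-1,1]\big)^2\qquad(k\in\mathcal B).\tag{13}$$

**(i)** Let $q=4a/3$, $I_i=[2^i,2^{i+1})$ and $\mathcal B=\mathbb N^*\cap\bigcup_{i\ge0}[2^i,2^i+2^{iq})$. Let $\mu$ be the image of Lebesgue measure on $[0,1)^2$ under $(t,u)\mapsto(t,y(u))$.

Every plane in $\mathbb R^3$ has a direction orthogonal to the $t$-axis. By (13), no segment of length $4^{1-k}$ in such a direction lies within $4^{1-k}/100$ of $S$ when $k\in\mathcal B$. Thus $S$ is not $\frac1{100}$-flat in $B(x,4^{1-k})$ for these $k$, which gives the count.

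For the rate, let $\mathcal A_k$ be the space of functions that are affine on each 4-adic interval of length $4^{-k}$. If $g$ is 1-Lipschitz on each 4-adic interval of length $4^{-k_0}$, then

$$\sum_{k\ge k_0}16^k\operatorname{dist}_{L^2}(g,\mathcal A_k)^2\le C.\tag{14}$$

Indeed, the derivatives of the piecewise affine interpolants $g_k$ form a martingale bounded by one, and $\|g_{k+1}-g_k\|_2\le4^{-k}\|g_{k+1}'-g_k'\|_2$. Young's inequality for sequences then gives (14).

Put $h_k=\lceil iq/4\rceil$ for $k\in\mathcal B\cap I_i$, and $h_k=0$ for $k\notin\mathcal B$. Let $\mathcal V_k=\mathcal A_k\otimes\mathcal A_{k+h_k}$. For an admissible test function $f$, set $\varphi(t,u)=f(t,y(u))$. We claim that

$$\sum_{k\in I_i}16^k\operatorname{dist}_{L^2}(\varphi,\mathcal V_k)^2\le C.\tag{15}$$

It suffices to bound the approximation errors in $t$ and in $u$ separately.

- The error in $t$ is controlled by (14).
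- For $k\in\mathcal B\cap I_i$, the error in $u$ is at most $C4^{-k-h_k}$. There are at most $2\cdot2^{iq}$ such $k$, and $16^{h_k}\ge2^{iq}$.
- The other indices form an interval $[k_0,k_1)$. On each 4-adic interval of length $4^{-k_0}$, the map $y$ is within $C4^{-k_1}$ of a unit speed affine map. So (14) applies in $u$ up to this error, and $\sum_{k<k_1}16^{k-k_1}\le1$.

Next let $m=\lceil\log_{16}N\rceil$. Replace $\varphi$ by its averages on squares of side $4^{-m}$. This changes $\varphi$ by $O(N^{-1/2})$ uniformly, and preserves (15) for the indices $k\le m$.

Decompose the new function orthogonally along the increasing spaces $\mathcal U_k=\mathcal V_1+\dots+\mathcal V_k$, $k\le m$. The squared norm of the normalized empirical process on $\mathcal U_k$ has mean at most $\dim\mathcal U_k$. Moreover, since $q\ge2/3$,

$$\sum_{k\in I_i}16^{-k}\dim\mathcal U_{k+1}\le C\sum_{k\le2^{i+1}}4^{h_k}\le C(2^i+2^{3iq/2})\le C2^{2ai}.$$

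Cauchy–Schwarz on each $I_i$, together with (15), gives $e_N\le C+C\sum_{2^i\le m}2^{ai}\le C(\ln N)^a$.

**(ii)** On $[0,1]^2$, take the density given by a classical complex Riesz product:

$$\vartheta(x_1)=1+\tfrac14\operatorname{Im}\prod_{l=1}^K\big(1+iK^{-1/2}\cos(2\pi4^lx_1)\big).$$

It has mean one and period $1/4$, takes values in $[1/2,3/2]$, and satisfies $\hat\vartheta(4^l)=K^{-1/2}/8$. The bound on $e_N$ holds for every law on the square [7].

Consider $r=4^{-l}$ with $K/4\le l\le K/2$, and $x\in[1/4,3/4]^2$. Extending $\mu$ periodically to the plane changes $G_r(x)$ by $O(e^{-c/r})$, which is negligible. For the extension, $\rho_r$ depends only on $x_1$ and has Fourier coefficients $\pi e^{-\pi^2r^2m^2}\hat\vartheta(m)$.

Let $g_l=(G_r)_{11}^{1/2}\le\gamma_2$. Jensen's inequality and the coefficient at $4^l$ give $\int_0^1g_l\,dx_1\ge cK^{-1/2}$. Plancherel's identity gives $\sum_l\int_0^1g_l^2\,dx_1\le C$. By the Paley–Zygmund inequality, $g_l(x)\ge cK^{-1/2}$ for a fixed positive proportion of the pairs $(x,l)$. The claim follows.

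**(iii)** For $\mathcal B_i=\{1,\dots,2^{i^2}\}$, the set $Y_{\mathcal B_i}$ is a finite union of segments of total length one. Put

$$S_i=2^{-i}\big((10,0,0,0)+Y_{\mathcal B_i}\times Y_{\mathcal B_i}\big),\qquad S=\{0\}\cup\bigcup_{i\ge1}S_i,\qquad\mu=3\mathcal H^2|_S.$$

The pieces $S_i$ are uniformly regular. Their diameters, their distances to the other pieces and their distances to $0$ are all comparable to $2^{-i}$. So $\mu$ is a rectifiable probability measure satisfying (1).

Let $x\in S_i$ and $r=2^{-i}4^{-k}$ with $k\in\mathcal B_i$. By (13), $x$ lies in a part of $S$ of diameter at most $4r$, at distance at least $2r$ from the rest. No limit of such blow-ups contains a line through the origin, so Lemma 1 gives $\gamma_1(x,r)\ge c$. With $i=\lceil\sqrt{\log_2K}\rceil$, the second term in Theorem 1 is at least $c4^{-i}K=K^{1-o(1)}$ for large $K$. ∎

## Varifold estimators

We recall the estimator of the source poster for $d=2$, with nonnegative, compactly supported Lipschitz profiles $\eta$ and $\phi$.

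- The densities $\theta_{\delta,N}$ and $\theta_\delta$ are the convolutions of $\mu_N$ and $\mu$ with a fixed multiple of $\delta^{-2}\eta(|\cdot|/\delta)$.
- The weight $\Phi\ge0$ is bounded and Lipschitz, with $\Phi(t)=1/t$ for $t\ge\tau$. It defines $\nu_{\delta,N}=\Phi(\theta_{\delta,N})\mu_N$ and $\nu_\delta=\Phi(\theta_\delta)\mu$.
- The covariance $\Sigma_r(\cdot,\nu)$ is the convolution of $\nu$ with a fixed multiple of $r^{-4}\phi(|z|/r)\,z\otimes z$.
- The measures $W_{r,\delta,N}$ and $W_{r,\delta}$ are the images of $\nu=\nu_{\delta,N}$ and $\nu=\nu_\delta$ under $x\mapsto(x,\Sigma_r(x,\nu))$.

The distance $\beta_B$ uses test functions whose spatial support lies in $B$.

**Theorem 3.** Assume (1). Fix an open ball $B\supset S$, bandwidths $r,\delta>0$, and a threshold $0<\tau\le\min_S\theta_\delta$. There is a constant $M$, independent of $N$, such that

$$M^{-1}e_N-M\le\sqrt N\,\mathbb E\,\beta_B(W_{r,\delta,N},W_{r,\delta})\le Me_N.$$

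*Proof.* Here $M$ may change from line to line. The kernels are Lipschitz. So we can bound successively $\|\theta_{\delta,N}-\theta_\delta\|_\infty$, then $\beta(\nu_{\delta,N},\nu_\delta)$, and then $\|\Sigma_r(\cdot,\nu_{\delta,N})-\Sigma_r(\cdot,\nu_\delta)\|_\infty$ by $M\beta(\mu_N,\mu)$. Since $\Sigma_r(\cdot,\nu_\delta)$ is Lipschitz, the upper bound follows.

For the lower bound, note that all the covariance matrices lie in a deterministic bounded set. Let $f$ be admissible for $\beta$. After multiplication by fixed cutoffs, the function $f(x)\theta_\delta(x)/M$ is admissible for $\beta_B$. As $\theta_\delta\Phi(\theta_\delta)=1$ on $S$,

$$\Big|\int f\theta_\delta\,d(\nu_{\delta,N}-\nu_\delta)-\int f\,d(\mu_N-\mu)\Big|\le M\int|\theta_{\delta,N}-\theta_\delta|\,d\mu_N.$$

The right side does not depend on $f$. Conditioning on one sample point shows that its mean is at most $M/\sqrt N$. ∎

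For such parameters, the factor $\ln N$ in Theorem 2 of the source poster can be replaced by $(\ln N)^a$ only if $\mu$ satisfies the conclusions of Corollary 1. By Theorem 2(i) above, that rate implies no smaller exponent than $4a/3$ among regular measures. Theorem 2(iii), after a dilation into a ball of radius less than one, shows that the poster's hypotheses alone allow no exponent $a<1$.
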